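# Minimax Regret of Bandits with Finitely Many Noisy Expert Demonstrations under Unobserved Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $K$-armed bandit learner that holds $N$ reward-free demonstrations, each made by an expert on a different, unobserved task. The experts are noisily rational with competence $\beta\in[0,\infty]$. Balazadeh et al. (2024) introduced this model and proved a regret bound for optimal experts whose action distribution is known exactly. We bound the Bayesian regret for every prior, competence, sample size and horizon by an explicit function of the sorted action distribution. Under explicit non-degeneracy conditions, we prove lower bounds that match up to logarithms for finite $\beta$ and up to a universal constant for optimal experts. Noise in the experts can change the rate polynomially, and for a fixed action distribution it can either raise or lower it.

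## 1 Introduction

Records of expert decisions can spare an online learner much of its exploration. They are harder to use when the experts acted on information that was never recorded. A hospital archive may show which treatments physicians chose but omit the findings behind each choice. It then shows which treatments tend to be useful, but not which one suits the next patient.

Balazadeh et al. [4] formalize this as decision-making under unobserved heterogeneity. Their Theorem 2 treats $K$-armed bandits with horizon $T$. It assumes that the experts are optimal, that the empirical distribution of their actions equals the population distribution $p$, and that $T\ge 1/\min_{a:p_a>0}p_a$. Write $p_{(1)}\ge\dots\ge p_{(K)}$ for the sorted entries of $p$. Each pair of arms contributes order $\sqrt{\min\{p_a,p_{a'}\}}$ to the sum in their bound. At confidence $1-\delta$, the bound therefore has order

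$$\sqrt{T\log(TK/\delta)}\ \sum_{k=2}^K(k-1)\sqrt{p_{(k)}}. \tag{1}$$

Their model also allows finite datasets and imperfect experts, but the theorem covers neither, and it has no accompanying lower bound.

Imperfect experts are the main difficulty. With optimal experts, a rarely demonstrated arm is rarely optimal. With noisy experts, an arm can be optimal far more often than it is demonstrated, because many almost equally good arms share its probability. Competing only with the expert's action does not help, since that action itself incurs linear regret.

**Contributions.** We define an explicit complexity $\Psi$ and prove three results.

1. For every finite $\beta$, an elimination algorithm has regret $\widetilde O(\Psi)$, with no condition on the prior, $N$ or $T$ (Theorem 1). It estimates online how many arms are nearly tied, and uses this estimate to decide how many rare arms to explore.
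2. For optimal experts, the logarithms can be removed (Theorem 2). The rate is
$$\sum_{k=2}^K\min\{Tp_{(k)},\sqrt{Tp_{(k)}}\}+\min\{T\eta,\sqrt{KT\eta}\},\qquad \eta=\sum_a\min\{p_a,1/N\}.$$
The first sum improves (1) by the factors $k-1$ and the logarithm. The second term is the price of a finite dataset.
3. We prove matching lower bounds, both for a known expert distribution and for finite $N$ (Theorem 3).

## 2 Related Work

Besides [4], the closest work is Lattimore's Pareto regret frontier [11], which describes the achievable vectors of worst-case regrets against individual arms. When $\beta=\infty$ and $p$ is known, the first sum in the rate above follows from his upper bound by a suitable choice of regret budgets. We regard that special case as known, and we use his algorithm as a subroutine. His results do not address sampled demonstrations or noisy experts.

Thompson sampling with the true prior has regret bounds in terms of the Shannon entropy [14] or Tsallis entropy [5] of the optimal arm. Here the prior is not identifiable from the data. Bandit meta-learning exploits a concentrated distribution of optimal arms [3, 10, 12], but there the learner interacts with every task. Hao et al. [8] study how the competence of a softmax expert affects regret when the expert acts on the learner's own task and the prior is known. To our knowledge, no minimax rate was known for noisy experts acting on other tasks.

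We borrow several tools. Our tests are a phased form of successive elimination [6]. We weight unseen arms by the Good–Turing estimate [7]; missing mass also governs rates in imitation learning [13]. The lower bounds use the one-arm perturbation of [1], with arm-dependent gaps as in [11]. The additional difficulty is that the hard prior must reproduce a prescribed expert distribution.

## 3 Problem Setup

**Decision model.** There are $K\ge2$ arms. An unobserved context determines a vector of means $\theta\in[0,1]^K$, which we call a *task*. Given the context, the rewards of each arm are i.i.d. with 1-sub-Gaussian noise. The gaps are $\Delta_a=\max_b\theta_b-\theta_a$. The learner faces one task, drawn from an unknown prior $\mu^\star$, and pulls arms $a_1,\dots,a_T$. Its Bayesian regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

**Expert demonstrations.** We use the expert model of [4].

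**Assumption 1 (Noisily rational expert).** On task $\theta$, the expert picks arm $a$ with probability $\sigma_a(\theta)=e^{\beta\theta_a}/\sum_be^{\beta\theta_b}$, where $\beta$ is known. If $\beta=\infty$, the expert picks an optimal arm.

The *expert policy* is $p=\mathbb E_{\theta\sim\mu^\star}\sigma(\theta)$. The learner observes $N\ge1$ i.i.d. draws from $p$, independent of its own task, with counts $n_1,\dots,n_K$. We write $N=\infty$ when $p$ is given.

*Remark.* The expectation in $\mathrm{Reg}$ includes the demonstrations, so our bounds have no exceptional event. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

## 4 A Complexity Measure for Unobserved Heterogeneity

Let $\gamma=\min\{1,1/\beta\}$. This is the gap below which the expert hardly distinguishes two arms. With $1/0=\infty$, put

$$\varphi(x)=\min\{x,\sqrt x,1/\gamma\},\qquad f(k)=\mathbf 1\{k\ge2\}\min\{\sqrt{Tk},T\gamma\}.$$

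**Definition 1 (Complexity).** For $x\in[0,\infty)^K$ and $u\ge0$, let $X_k=u+\sum_{j\ge k}x_{(j)}$, and define

$$
\begin{aligned}
S(x,u)&=\sum_{k=2}^K\varphi\big(T(x_{(k)}+u/K)\big),\\
M(x,u)&=\max_{1\le s\le k\le K,\ k\ge2}\ \min\{X_sk/\gamma,\ X_sT\gamma,\ sX_kT\gamma\},\\
I(x)&=\sum_{k=2}^Kx_{(k)}f(k).
\end{aligned}
$$

Set $\Psi(x,u)=S(x,u)+M(x,u)+I(x)$. When $\beta=\infty$, we set $M=I=0$.

The three terms have separate causes.

- The *search* term $S$ is the cost of finding an arm that is better by a margin the expert can see.
- The *masking* term $M$ covers tasks in which about $s$ popular arms are nearly tied. Arms of rank at least $k$ can then be optimal about $s$ times more often than they are demonstrated.
- The *indifference* term $I$ is the cost of separating arms that the expert treats as equal.

The sample size enters through

$$\eta=\sum_a\min\{p_a,1/N\}\in[1/N,1].$$

Up to a constant factor, $N\eta$ is the expected number of distinct demonstrated arms. We also write

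$$L=4\log(2KT),\qquad \ell=\log(4TN),\qquad \eta^+=\eta+\ell/N\le(1+\ell)\eta.$$

For $N=\infty$, we set $\eta=\eta^+=0$ and $\ell=1$.

## 5 Learning in Bandits

**Weights from demonstrations.** Let $D$ be the number of distinct demonstrated arms, and set

$$w_a=2n_a/N,\qquad u=\min\{1,\ 8(D+\ell)/N\}. \tag{2}$$

For $N=\infty$, take $w=p$ and $u=0$.

**Elimination tests.** The routine $\mathrm{Test}(A,\varepsilon)$ pulls each arm of $A$ a further $\lceil512L/\varepsilon^2\rceil$ times and computes the means $\hat\theta_a$ of these pulls. It returns the arms with $\hat\theta_a\ge\max_{b\in A}\hat\theta_b-3\varepsilon/8$.

---

**Algorithm 1: Ranked elimination with tie counting** ($\beta<\infty$)

Relabel the arms so that $w_1\ge\dots\ge w_K$. Put $v_a=w_a+u/K$ and $W_k=u+\sum_{a\ge k}w_a$. Halt once $T$ pulls have been made.

1. **Find an incumbent.** Set $A=[K]$. For $\varepsilon=1,\frac12,\frac14,\dots$:
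   - Keep at most $1+\#\{a\ge2:\varepsilon\ge\max\{\gamma,(Tv_a)^{-1/2}\}\}$ arms of $A$, those with the lowest indices. The others are *cut*.
   - If one arm $c$ remains, go to Stage 2. Otherwise set $A\leftarrow\mathrm{Test}(A,\varepsilon)$.

2. **Look for masked arms.** Set $(k,s)=(1,1)$ and $G=H=\{c\}$. While
$$k<K\quad\text{and}\quad W_sk/\gamma\le T\gamma\min\{W_s,\ sW_{k+1}\}, \tag{3}$$
   do the following.
   - Set $k\leftarrow2k$, $G\leftarrow\{1,\dots,\min\{k,K\}\}\cup\{c\}$ and $A\leftarrow G$.
   - For $\varepsilon=1,\frac12,\dots$, as long as $\varepsilon\ge L\gamma$, set $A\leftarrow\mathrm{Test}(A,\varepsilon)$.
   - Set $H\leftarrow\mathrm{Test}(A,\gamma)$. From this last test, compute $\hat Z=\sum_{a\in A}e^{\beta(\hat\theta_a-\max_{b\in A}\hat\theta_b)}$.
   - Let $s$ be the largest power of two not exceeding $\max\{1,\hat Z/3\}$.

3. **Resolve ties.** Run MOSS [2] on $H$, in the form given after Lemma 5.

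---

The statistic $\hat Z$ is the effective number of tied arms. Condition (3) compares the cost of widening the search with the loss from a masked optimal arm.

**Theorem 1 (Noisily rational experts).** *For every $\beta<\infty$, every prior, every $N\le\infty$ and every $T$, Algorithm 1 satisfies*

$$\mathrm{Reg}\lesssim L^3\big[S(p,\eta^+)+M(p,\eta^+)\big]+I(p)\lesssim L^3\ell\,\Psi(p,\eta).$$

The proof is in Appendix A.3.

### 5.1 A Logarithm-Free Approach for Optimal Experts

---

**Algorithm 2: Good–Turing regret budgets** ($\beta=\infty$)

1. Let $F$ be the number of arms demonstrated exactly once. Set $w_a=n_a/N$ if $n_a>0$, and $w_a=(F+1)/(NK)$ otherwise. Let $\hat a$ be the first arm with the largest count. For $N=\infty$, take $w=p$ and let $\hat a$ be a mode of $p$.
2. Let $A=\{a\ne\hat a:Tw_a\ge1\}$ and $B_0=\sum_{a\in A}\sqrt{Tw_a}$. If $A$ is empty, always pull $\hat a$.
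3. Otherwise run unbalanced MOSS [11] on $A\cup\{\hat a\}$, with budgets $B_{\hat a}=\min\{T,B_0\}$ and $B_a=\min\{T,B_0+\sqrt{T/w_a}\}$ for $a\in A$.

---

**Theorem 2 (Optimal experts).** *For $\beta=\infty$, every prior, every $N\le\infty$ and every $T$, Algorithm 2 satisfies*

$$\mathrm{Reg}\lesssim\Psi(p,\eta)\asymp\sum_{k=2}^K\min\{Tp_{(k)},\sqrt{Tp_{(k)}}\}+\min\{T\eta,\sqrt{KT\eta}\}.$$

The proof is in Appendix A.4. To compare with (1), take $N=\infty$. For uniform $p$, our bound is $\sqrt{KT}$, while (1) is $K\sqrt{KT\log(TK/\delta)}$. For $p_{(k)}\propto k^{-3}$, our bound is $\sqrt T$, while (1) is $\sqrt{KT\log(TK/\delta)}$.

## 6 Limits of Learning from Demonstrations

Let $Q_k(p)=\sum_{j\ge k}p_{(j)}$. Let $\mathcal P(p)$ be the class of priors whose expert policy $p'$ satisfies $Q_k(p')\le Q_k(p)$ for all $k$. These priors are at most as heterogeneous as $p$, but their popular arms are unspecified. Define

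$$\mathrm{Reg}^\star(p)=\inf_{\text{learner}}\ \sup_{\mu^\star\in\mathcal P(p)}\mathrm{Reg},$$

where the learner knows the class and receives $N$ demonstrations.

**Theorem 3 (Lower bounds).** *Let the rewards be Gaussian with unit variance.*

**(a)** *Suppose $\beta=\infty$, or $p_{(1)}\le e^{\beta/2}p_{(K)}$. There is a prior with expert policy exactly $p$ on which every learner, even one that knows the prior, has*

$$\mathrm{Reg}\gtrsim\frac{S(p,0)+M(p,0)}{\Lambda}+I(p).$$

*Here $\Lambda=1$ if $\beta=\infty$, and $\Lambda=L$ otherwise.*

**(b)** *Let $N<\infty$ and $N(1-p_{(1)})\ge1$. If $\beta=\infty$, then $\mathrm{Reg}^\star(p)\gtrsim\Psi(p,\eta)$. If $\beta<\infty$ and $\lambda:=\log(8/p_{(K)})\le\beta/2$, then $\mathrm{Reg}^\star(p)\gtrsim\Psi(p,\eta)/(L+\lambda)$.*

The proof is in Appendices A.5 and A.6. Every expert policy satisfies $p_{(1)}\le e^\beta p_{(K)}$, so part (a) asks for a factor of two of slack in the exponent. Some slack is necessary. For $0<\beta<\infty$, the policy $\sigma(1,0,\dots,0)$ determines the task, and zero regret is then possible.

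**Corollary 4 (Minimax rates).**

1. *If $\beta=\infty$, and $N=\infty$ or $N(1-p_{(1)})\ge1$, then $\mathrm{Reg}^\star(p)\asymp\Psi(p,\eta)$.*
2. *If $\beta<\infty$ and the hypotheses of Theorem 3(b) hold, then*
$$\Psi(p,\eta)/(L+\lambda)\lesssim\mathrm{Reg}^\star(p)\lesssim L^3\ell\,\Psi(p,\eta).$$
3. *Suppose $\beta<\infty$ and $p_{(1)}\le e^{\beta/2}p_{(K)}$. For $N=\infty$, we have $\Psi(p,0)/L\lesssim\mathrm{Reg}^\star(p)\lesssim L^3\Psi(p,0)$. For any fixed $N$ and all sufficiently large $T$,*
$$\mathrm{Reg}^\star(p)\asymp\sqrt T\sum_{k\ge2}\sqrt k\,p_{(k)}.$$

*Proof.* Both $\eta$ and $S(p,u)=\min_i\sum_{a\ne i}\varphi(T(p_a+u/K))$ are symmetric and concave in $p$, hence Schur-concave. Both $M$ and $I$ are nondecreasing in the tails $Q_k$, and $S$ and $M$ are nondecreasing in $u$. The upper bounds at $p$ therefore hold throughout $\mathcal P(p)$, and Theorem 3 gives the lower bounds. For the last claim, $S(p,\eta^+)+M(p,\eta^+)\le(2+\eta^+)K/\gamma$ grows at most logarithmically in $T$, while $f(k)=\sqrt{Tk}$ for $k\ge 2$ once $T\ge K/\gamma^2$. ∎

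**Noise can make demonstrations nearly useless.** Let $K=m+m^2$ with $m\ge2$, and let $N=\infty$. Let $m$ arms share mass $1-1/m$ equally, and give every other arm mass $m^{-3}$. With optimal experts, Theorem 2 gives regret $O(K^{1/4}\sqrt T)$.

Now take $\beta=\sqrt{T/K}\ge2\log K$. The choice $s=\lceil m/2\rceil$, $k=\lceil K/2\rceil$ gives $M(p,0)\ge\sqrt{KT}/4$. The same expert policy then forces regret $\Omega(\sqrt{KT}/L)$, which is within a logarithm of learning without demonstrations.

**Noise can also make them more informative.** Take $p=(1-q,q)$ with $q$ small, $N=\infty$ and $T$ large. The minimax regret has order $\sqrt{qT}$ for optimal experts, but order $q\sqrt T$ for any fixed finite $\beta\ge2\log(1/q)$. A noisy expert who nearly always picks the same arm certifies that the gap is usually not tiny.

The first rate also shows that the proportionality between regret and Shannon entropy, observed experimentally in [4], cannot hold uniformly over priors. The entropy here has order only $q\log(1/q)$.

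## 7 Conclusion

We determined the minimax value of heterogeneous demonstrations in bandits, up to constants for optimal experts and up to logarithms for noisily rational experts. Several limits remain. The logarithmic gap for finite $\beta$ is open. The lower bounds use Gaussian rewards and exclude expert policies near the boundary of the attainable set. The finite-sample lower bound also needs $N(1-p_{(1)})\ge1$. We do not analyze the posterior sampling method of [4] or Markov decision processes.

## A Proofs

### A.1 Notation

For a set of arms $A$, write $\sigma(A)=\sum_{a\in A}\sigma_a(\theta)$. For a finite measure $\nu$ on tasks, write $\nu\sigma=\int\sigma\,d\nu$. The point mass on arm $j$ is $\delta_j$, and $R(\theta)$ is a given learner's expected regret on task $\theta$.

The function $\varphi$ is concave, nondecreasing and subadditive, and $\varphi(tx)\le t\varphi(x)$ for $t\ge1$. In particular,

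$$S(p,u)\asymp S(p,0)+K\varphi(Tu/K). \tag{4}$$

### A.2 Useful Lemmas

**Lemma 5 (Lattimore [11]).** *Consider a bandit with horizon $n$, 1-sub-Gaussian noise, and means that differ by at most 1. Suppose the budgets $B_i\in(0,n]$ satisfy $B_i\ge\min\{n,\sum_{j\ne i}n/B_j\}$ for all $i$. Then unbalanced MOSS satisfies $n\theta_i-\mathbb E\sum_{t\le n}\theta_{a_t}\le252B_i$ for every arm $i$.*

With $h$ arms and equal budgets $\min\{n,\sqrt{nh}\}$, the regret is at most $252\sqrt{nh}$. Stage 3 of Algorithm 1 uses this version.

**Lemma 6 (Weights).** *With probability at least $1-1/(TN)$, the pair in (2) satisfies*

$$\sum_a(p_a-w_a)_+\le u,\qquad S(w,u)\lesssim S(p,\eta^+),\qquad M(w,u)\lesssim M(p,\eta^+).$$

*Proof.* Put $z_a=Np_a$, $d_a=\min\{1,z_a\}$ and $d=\sum_ad_a=N\eta$. We have $\mathbb Ee^{tn_a}\le e^{z_a(e^t-1)}$, $\ e^{x_+}\le1+e^x$, and $(1-1/e)d_a\le\mathbb P(n_a>0)\le d_a$. These give

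$$
\begin{aligned}
\mathbb Ee^{(z_a/2-n_a)_+}&\le\min\{e^{z_a/2},2\}\le e^{d_a}, &\qquad \mathbb Ee^{\mathbf 1\{n_a>0\}}&\le e^{2d_a},\\
\mathbb Ee^{(n_a-2z_a)_+}&\le\min\{e^{2z_a},2\}\le e^{2d_a}, & \mathbb Ee^{-\mathbf 1\{n_a>0\}}&\le e^{-d_a/3}.
\end{aligned}
$$

Multinomial counts are negatively associated [9]. Hence $\mathbb E\prod_ag_a(n_a)\le\prod_a\mathbb Eg_a(n_a)$ whenever the nonnegative functions $g_a$ are all monotone in the same direction. By Markov's inequality, with probability at least $1-4e^{-\ell}$,

$$\sum_a(z_a/2-n_a)_+\le d+\ell,\qquad\sum_a(n_a-2z_a)_+\le2d+\ell,\qquad d/3-\ell\le D\le2d+\ell.$$

On this event, $\sum_a(p_a-w_a)_+\le\min\{1,2(d+\ell)/N\}\le u\le16\eta^+$. Also $w\le4p+r$ for some $r\ge0$ with $\sum_ar_a\le4\eta^+$.

It follows that $u+\sum_{j\ge k}w_{(j)}\le20(Q_k(p)+\eta^+)$ for all $k$, which proves the claim for $M$. For $S$, omit a mode of $p$ from the sum in place of a mode of $w$, which can only increase it. Subadditivity and concavity then give

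$$S(w,u)\le4S(p,0)+(K-1)\varphi\big(20T\eta^+/(K-1)\big)\lesssim S(p,\eta^+).\qquad∎$$

Let $\theta$ be a task with a unique optimal arm, and let $j$ be an arm with gap $g_j>0$. The *lift* of arm $j$ by $\varepsilon_j\in(0,g_j]$ is the task $\theta^j$ obtained by raising the mean of arm $j$ to $\max_b\theta_b+\varepsilon_j$. Only one softmax weight changes, so

$$\sigma(\theta^j)=(1-t_j)\sigma(\theta)+t_j\delta_j\quad\text{for some }0\le t_j\le\sigma_j(\theta^j). \tag{5}$$

This also holds for $\beta=\infty$, with $t_j=1$.

**Lemma 7 (Lifts).** *Let the rewards be unit Gaussian, and let the learner's offline data have the same law on all the tasks involved. For any set of lifts of distinct arms and any masses $0\le m_j\le m$,*

$$mR(\theta)+\sum_jm_jR(\theta^j)\ge\frac1{16}\sum_j\min\{m/g_j,\ m_jT\varepsilon_j\}.$$

*Proof.* Let $\tau_j$ be the expected number of pulls of arm $j$ on $\theta$, so that $R(\theta)\ge\sum_jg_j\tau_j$. If $\tau_j\ge\min\{g_j^{-2},T\}/16$, then $mg_j\tau_j$ is at least the $j$-th term on the right.

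Otherwise, the KL divergence from the law of the history on $\theta$ to that on $\theta^j$ is $\tau_j(g_j+\varepsilon_j)^2/2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. On $\theta^j$, arm $j$ is therefore pulled at most $T/16+T/4$ times in expectation, and $R(\theta^j)\ge T\varepsilon_j/2$. ∎

**Lemma 8 (Completion).** *Suppose $\beta=\infty$ or $p_{(1)}\le e^{\beta/2}p_{(K)}$. If $\nu\sigma\le p/4$, then some prior $\mu\ge\nu$ has expert policy exactly $p$.*

*Proof.* Let $r=\nu\sigma$. If $\beta=\infty$, add mass $p_a-r_a$ on a task whose unique optimal arm is $a$, for each $a$.

For finite $\beta$, put $x_a=r_a/p_a\le1/4$. Since $r_a\ge e^{-\beta}r_b$, we have $x_a\ge e^{-3\beta/2}x_b$ for all $a,b$. Thus

$$\frac{1-x_a}{1-x_b}=1+\frac{x_b-x_a}{1-x_b}\le1+\frac{1-e^{-3\beta/2}}3\le e^{\beta/2}.$$

Any two entries of $p-r$ therefore have ratio at most $e^\beta$. So $p-r$ is proportional to $\sigma(\theta)$ for some $\theta\in[0,1]^K$. Put the remaining mass on this task. ∎

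### A.3 Regret Bound for Noisily Rational Experts

We first fix $(w,u)$ with $\sum_aw_a\le2$, $u\le1$ and $\sum_a(p_a-w_a)_+\le u$. Writing $S=S(w,u)$ and $M=M(w,u)$, we show that

$$\mathrm{Reg}\lesssim L^2S+L^3M+I(p). \tag{6}$$

We use the algorithm's labels. The hypothesis on $(w,u)$ gives

$$\mathbb E\,\sigma(\{a\ge k\})\le W_k,\qquad\text{and in particular } W_1\ge1. \tag{7}$$

For the analysis, let Stages 1 and 2 run to completion, and charge only the first $T$ pulls.

**Step 1: The clean event.** Call a run *clean* if every estimate in every $\mathrm{Test}(A,\varepsilon)$ has error at most $\varepsilon/16$. Conditionally on the past, each estimate fails with probability at most $2e^{-L}$.

Tests in Stage 1 have $\varepsilon\ge(Tv_2)^{-1/2}\ge(2T)^{-1/2}$. Stage 2 performs tests only if $\gamma\ge T^{-1/2}$, by (3). Hence Stage 1 and each of the at most $K-1$ iterations of Stage 2 contain at most $2T$ tests. The probability of an unclean run is at most $4K^2Te^{-L}\le1/T$.

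If no test is performed, every run is clean. Otherwise either $Tv_2\ge1$, which gives $S\ge1$, or (3) holds at $(k,s)=(1,1)$, which gives $M\ge1$. Unclean runs therefore contribute at most $S+M$ to the regret.

From now on we consider clean runs. Relative to the best arm of $A$, a test retains only arms with gap at most $\varepsilon/2$, and rejects only arms with gap greater than $\varepsilon/4$.

**Step 2: The incumbent.** Define

$$\xi_a=\mathbf 1\{a\ge2,\ Tv_a\gamma^2<1\}\min\{1,(Tv_a)^{-1/2}\},\qquad\bar\xi=\sum_a\sigma_a(\theta)\xi_a.$$

The sets in Stage 1 are nested and contain $c$. At the start of level $\varepsilon$, the means in $A$ differ by at most $\varepsilon$. We claim that every arm $a$ satisfies

$$\Delta_c\le2\Delta_a+\gamma+\xi_a.$$

This is clear for $a=c$. There are two other cases.

- If $a$ is cut at level $\varepsilon$, then $a\ge2$ and $\varepsilon<\max\{\gamma,(Tv_a)^{-1/2}\}$, because $v$ is nonincreasing. Thus $\varepsilon\le\gamma+\xi_a$, and $\Delta_c\le\Delta_a+\varepsilon$.
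- If $a$ is rejected at level $\varepsilon$, let $b$ be the best arm in that test. Then $\Delta_a>\Delta_b+\varepsilon/4$ and $\Delta_c\le\Delta_b+\varepsilon/2$, so $\Delta_c\le2\Delta_a$.

We have $\beta\Delta_a\le\log(1/\sigma_a)$, and the entropy of $\sigma$ is at most $\log K$. Hence $\sum_a\sigma_a\Delta_a\le\min\{1,(\log K)/\beta\}\le\gamma\max\{1,\log K\}$. Averaging the claim over $a\sim\sigma(\theta)$ gives

$$\Delta_c\le\bar\xi+L\gamma. \tag{8}$$

The sequence $\xi_a$ is nondecreasing, and $Tv_a\xi_a\le\varphi(Tv_a)$. Since $u\le Kv_K$,

$$T\,\mathbb E\bar\xi\le T\sum_aw_a\xi_a+Tu\,\xi_K\le S+K\varphi(Tv_K)\le3S. \tag{9}$$

**Step 3: What the tie count certifies.** Every state $(k,s)$ of Stage 2 has $s\le\min\{k,K\}$, because $\hat Z\le|G|\le\min\{k+1,K\}$. We show that every state also satisfies

$$\sigma(\{a\ge s\})\ge\tfrac12, \tag{10}$$

$$G\text{ contains no optimal arm}\ \Longrightarrow\ \sigma(\{a>k\})\ge\tfrac1{15s}. \tag{11}$$

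Inequality (10) is trivial when $s=1$. Consider (11) in the initial state. If arm 1 were optimal, it would never be cut or rejected, and we would have $c=1$. So if $c$ is not optimal, arm 1 is not optimal either, and $\sigma_1\le1/2$.

For a later state, let $Z=\sum_{a\in G}e^{\beta(\theta_a-\max_{b\in G}\theta_b)}$. Let $Z'\ge1$ be the same sum restricted to the arms that enter the last test. An arm can be rejected earlier only if $L\gamma\le1$, and then $\gamma=1/\beta$. Such an arm contributes at most $e^{-L/4}\le1/K$ to $Z$. Hence $Z'\le Z\le2Z'$. Since $\beta\gamma\le1$, we also have $e^{-1/8}\le\hat Z/Z'\le e^{1/8}$.

The definition of $s$ gives $\hat Z<6s$, and $\hat Z\ge3s$ when $s\ge2$. Therefore $1+Z\le15s$, and $Z\ge2s$ when $s\ge2$.

Each arm $a<s$ lies in $G$ and has $\sigma_a\le1/Z$, which proves (10). If $G$ contains no optimal arm, some arm outside $G$ outweighs every arm of $G$. Then $\sigma(\{a>k\})\ge\sigma(G^c)\ge1/(1+Z)$, which proves (11).

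**Step 4: The cost of the tests.** Every test has $\varepsilon\ge\gamma$, and every arm in it has mean at least $\theta_c-L\varepsilon$. In Stage 2 this holds because $c\in G$ and the best arm of $G$ is never rejected. By (8), each pull has gap at most $\bar\xi+2L\varepsilon$. Apart from $\bar\xi$ per pull, a test therefore costs $O(L^2|A|/\varepsilon)$.

In Stage 1, every test has $|A|\le2(|A|-1)$. Summing over dyadic $\varepsilon\le1$,

$$\sum_{\text{tests}}\frac{|A|}{\varepsilon}\le2\sum_{a\ge2}\ \sum_{\varepsilon:\ 1/\varepsilon\le\min\{1/\gamma,\sqrt{Tv_a}\}}\frac1\varepsilon\le4S.$$

In Stage 2, an iteration started from state $(k,s)$ costs $O(L^2k/\gamma)$. For each power of two $s\le K$, let $k_s$ be the smallest power of two $k\ge s$ at which (3) fails. By monotonicity, (3) also fails for all larger $k$.

For $s\le k<k_s$, condition (3) and the pair $(s,k+1)$ in the definition of $M$ give $W_sk/\gamma\le M$. By (7) and Markov's inequality, the event (10) has probability at most $2W_s$. The iterations started with a given value of $s$ therefore have expected cost

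$$\lesssim L^2W_s\sum_{\text{dyadic }k:\ s\le k<k_s}k/\gamma\lesssim L^2M.$$

There are at most $L$ values of $s$, so Stage 2 costs $O(L^3M)$.

**Step 5: Missing the optimum.** Let $\mathcal B_s$ be the event that the run is clean, the final tie count is $s$, and the final $G$ contains no optimal arm. If $\mathcal B_s$ is nonempty, the final $k$ satisfies $k_s\le k<K$. So the second condition of (3) fails at $k_s$, and the pair $(s,k_s+1)$ shows that

$$T\gamma\min\{W_s,\ sW_{k_s+1}\}\le M.$$

By (7), (10) and (11), $\mathbb P(\mathcal B_s)\le\min\{2W_s,\ 15sW_{k_s+1}\}$. Every pull in Stage 3 has gap at most $\Delta_c+\gamma/2\le\bar\xi+2L\gamma$. Apart from $\bar\xi$ per pull, the expected cost of Stage 3 on $\bigcup_s\mathcal B_s$ is $O(L^2M)$.

**Step 6: Resolving ties.** On the remaining clean runs, $H$ contains an optimal arm and all its arms have gap at most $\gamma/2$. Put $h=|H|$. Given the task and the first two stages, Lemma 5 and the gap bound show that Stage 3 has expected regret at most $252f(h)$.

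Suppose $h\ge2$. Every arm has $\sigma_a\le1/(1+(h-1)e^{-1/2})\le5/(3h)$. Rank the arms by the true policy $p$. The first $\lfloor h/2\rfloor$ arms carry $\sigma$-mass at most $5/6$, and every other arm has $f(\mathrm{rank}(a))\ge f(h)/\sqrt2$. Hence

$$f(h)\le9\sum_a\sigma_a(\theta)f(\mathrm{rank}(a)),$$

and the right side has expectation $9I(p)$. Adding Steps 1, 4, 5 and 6 to (9) proves (6).

**Proof of Theorem 1.** For $N=\infty$, apply (6) with $(w,u)=(p,0)$. For finite $N$, condition on the demonstrations and apply (6) on the event of Lemma 6. The complement contributes at most $1/N\le2S(p,\eta)$. The second inequality of the theorem follows from $\eta^+\le(1+\ell)\eta$. ∎

### A.4 Regret Bound for Optimal Experts

**Proof of Theorem 2.** Here $\varphi(x)=\min\{x,\sqrt x\}$, and the stated form of $\Psi$ is (4). Label the arms so that $p_1$ is largest.

We first check the budgets. For $a\in A$, we have $T/B_a\le\sqrt{Tw_a}$, so the condition of Lemma 5 holds at $\hat a$. Since $B_0\ge\sqrt{Tw_a}\ge1$, each $a\in A$ also satisfies

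$$\sum_{j\ne a}T/B_j\le\max\{1,T/B_0\}+B_0-1\le B_0+\sqrt{T/w_a}.$$

Let $b_a=\mathbf 1\{a\ne\hat a\}\min\{T,\sqrt{T/w_a}\}$. Excluded arms have $b_a=T$, so the regret against any arm $a$ is at most $252(B_0+b_a)$. The expert's action on the learner's task is optimal, has law $p$, and is independent of the demonstrations. Thus

$$\mathrm{Reg}\le252\,\mathbb E\Big[B_0+\sum_ap_ab_a\Big].$$

For $N=\infty$, both terms are at most $S(p,0)$. Now let $N$ be finite.

**The first term.** We have $\mathbb EF=\sum_aNp_a(1-p_a)^{N-1}\le N\eta$, and $N\eta\ge1$. As $\hat a$ has the largest count, Jensen's inequality gives

$$\mathbb EB_0\le\mathbb E\sum_{a\ne1}\varphi(Tn_a/N)+K\,\mathbb E\varphi\Big(\frac{T(F+1)}{NK}\Big)\le S(p,0)+2K\varphi(T\eta/K).$$

**The second term.** Regard $b_a$ as a function of the counts. Draw one more demonstration. Let $n'$ be the new counts, let $F'$ be their number of singletons, and put $y_a=n'_a/(N+1)$. By exchangeability,

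$$\mathbb E\sum_ap_ab_a=\mathbb E\sum_{a:\,n'_a\ge1}y_a\,b_a(n'-\delta_a).$$

If $n'_a=1$, then after the removal arm $a$ has weight $F'/(NK)$. These arms together contribute at most $K\varphi(TF'/(NK))$. Since $\mathbb EF'\le2N\eta$, this has expectation at most $2K\varphi(T\eta/K)$.

If $n'_a\ge2$, then after the removal arm $a$ has weight at least $y_a/2$, so it contributes at most $2\varphi(Ty_a)$. Let $a^\circ$ maximize $n'$, and suppose $n'_{a^\circ}\ge2$. Its contribution is zero unless another arm $a$ has $n'_a\ge n'_{a^\circ}-1$. In that case $\varphi(Ty_{a^\circ})\le2\varphi(Ty_a)$. The arms with $n'_a\ge2$ therefore contribute at most

$$6\sum_{a\ne a^\circ}\varphi(Ty_a)\le6\sum_{a\ne1}\varphi(Ty_a).$$

By Jensen's inequality, this has expectation at most $6S(p,0)$. Equation (4) completes the proof. ∎

### A.5 Lower Bound for a Known Expert Policy

In this subsection and the next, $p_1\ge\dots\ge p_K$ and $Q_k=Q_k(p)$.

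**A family of tasks.** Let $\beta<\infty$. Let $h$ be a positive vector with $h_1=\max_bh_b\le e^{\beta/2}\min_bh_b$, and write $|h|=\sum_bh_b$. The task $\theta[h]$ gives arm 1 the mean $3/4$, and gives each arm $b\ge2$ the gap

$$g_b=\gamma/4+\beta^{-1}\log(h_1/h_b)\le3/4.$$

The second summand is read as zero when $\beta=0$. The lifts $\theta[h]^j$ use $\varepsilon_j=\gamma/4$. Relative to arm 1, the softmax normalizer is at least $e^{-1/4}|h|/h_1$. Hence

$$\sigma_b(\theta[h])\le2h_b/|h|,\qquad\sigma_j(\theta[h]^j)\le2h_1/|h|. \tag{12}$$

**Proof of Theorem 3(a).** For each of the three terms, we construct a measure $\nu$ with $\nu\sigma\le6p$ on which every learner incurs that term. Lemma 8 completes $\nu/24$ to a prior with expert policy $p$. We then take the prior corresponding to the largest term. For a fixed prior, the demonstrations are independent of the task, so Lemma 7 applies.

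**Search term, $4\log K\le\beta\le\infty$.** Put

$$\varepsilon_j=\tfrac18\min\{1,(Tp_j)^{-1/2}\},\qquad g_j=\varepsilon_j+\beta^{-1}\log(1/p_j),$$

with $g_j=\varepsilon_j$ if $\beta=\infty$. For finite $\beta$, we have $\log(1/p_j)\le\log K+\beta/2\le3\beta/4$. So $g_j\le7/8$ in all cases.

For each arm $i$, put mass $p_i$ on the task in which arm $i$ has mean $7/8$ and each $j\ne i$ has gap $g_j$. Put mass $p_ip_j$ on its lift of arm $j$ by $\varepsilon_j$. The $i$-th base task has $\sigma\le\delta_i+p$, so (5) gives $\nu\sigma\le5p$.

Since $1-p_j\ge1/2$ for $j\ge2$, Lemma 7 gives

$$\int R\,d\nu\ge\frac1{32}\sum_{j\ge2}\min\{1/g_j,\ Tp_j\varepsilon_j\}.$$

If $Tp_j\le1$, the minimum equals $Tp_j/8$. Otherwise $\log(1/p_j)\le L$, and the minimum is at least $\frac18\min\{\sqrt{Tp_j},\beta/L\}$. The sum is therefore $\gtrsim S(p,0)/\Lambda$.

This settles the case $\beta=\infty$. In the rest of the proof, $\beta$ is finite.

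**Search term, $\beta<4\log K$.** Put mass 1 on $\theta[p]$ and mass $p_j$ on its lift of each arm $j\ge2$. By (5) and (12), $\nu\sigma\le5p$. Since $1/\gamma\le L$, Lemma 7 gives

$$\int R\,d\nu\gtrsim\sum_{j\ge2}\min\{1,Tp_j\gamma\}\ge\gamma S(p,0)\ge S(p,0)/L.$$

**Masking term.** Let $(s,k)$ attain the maximum in $M(p,0)$. Take $h_b=\min\{p_b,p_s\}$, so that $h_1=p_s$ and $|h|\ge\max\{Q_s,sp_s\}$. For $j\ge2$, define

$$\rho=\min\{Q_s,sQ_k\},\qquad\alpha_j=\frac{\min\{p_j,p_k\}}{\sum_{i\ge2}\min\{p_i,p_k\}}\le\min\Big\{\frac1{k-1},\frac{p_j}{Q_k}\Big\}.$$

Put mass $Q_s$ on $\theta[h]$ and mass $m_j=\rho\alpha_j\le sp_j$ on its lift of arm $j$. By (12), $Q_s\sigma(\theta[h])\le2p$ and $m_j\sigma_j(\theta[h]^j)\le2p_j$. So (5) gives $\nu\sigma\le6p$.

The $j$-th minimum in Lemma 7 is $\min\{Q_s/g_j,\ m_jT\gamma/4\}$. If $m_jT\le Q_s$, it equals its second entry. Otherwise $sp_jT>Q_s\ge p_s$, so $h_1/h_j\le KT$ and $g_j\le L\gamma$. In both cases the minimum is at least

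$$\frac1L\min\{Q_s/\gamma,\ \rho\alpha_jT\gamma\}\ge\frac{\alpha_j}L\min\{(k-1)Q_s/\gamma,\ \rho T\gamma\}.$$

The $\alpha_j$ sum to one, so $\int R\,d\nu\gtrsim M(p,0)/L$.

**Indifference term.** Set $p_{K+1}=0$. For $s=2,\dots,K$, let

$$\omega_s=s(p_s-p_{s+1}),\qquad\varepsilon_s=\tfrac14\min\{\sqrt{s/T},\gamma\}.$$

Put mass $\omega_s$ on the task with mean $3/4$ on arm 1, mean $3/4-\varepsilon_s$ on arms $2,\dots,s$, and mean 0 elsewhere. Put mass $\omega_s/(s-1)$ on its lift by $\varepsilon_s$ of each arm $j\in\{2,\dots,s\}$.

In all these tasks, the first $s$ means are at least $1/2$ and differ by at most $\gamma/2$. So $\sigma_b\le2/s$ for $b\le s$, and $\sigma_b\le e^{-\beta/2}/s$ for $b>s$. Summing over $s$ gives $(\nu\sigma)_b\le4p_b+2e^{-\beta/2}p_1\le6p_b$.

Since $(s-1)/\varepsilon_s\ge T\varepsilon_s=f(s)/4$, Lemma 7 gives

$$64\int R\,d\nu\ge\sum_s(p_s-p_{s+1})\,sf(s)\ge\sum_s(p_s-p_{s+1})\sum_{k\le s}f(k)=I(p).\qquad∎$$

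### A.6 Lower Bound for Finitely Many Demonstrations

**Proof of Theorem 3(b).** When $\beta=\infty$, read $\lambda$ as 1 and $\lambda/\beta$ as 0.

**Reduction.** For finite $\beta$, let $M_s=\min\{KQ_s/\gamma,\ Q_sT\gamma,\ s\eta T\gamma\}$. Consider a pair $s\le k$ in the definition of $M(p,\eta)$.

- If $Q_k\ge\eta$, its value is at most $2M(p,0)$.
- If $Q_s\ge\eta>Q_k$, its value is at most $2M_s$.
- If $\eta>Q_s$, its value is at most $2\min\{K/\gamma,\eta T\gamma\}\le2K\varphi(T\eta/K)$.

The hypothesis of part (b) implies that of part (a). By (4), it remains to prove

$$\mathrm{Reg}^\star(p)\gtrsim K\varphi(T\eta/K)/\lambda,\qquad\text{and, for finite }\beta,\quad\mathrm{Reg}^\star(p)\gtrsim M_s/\lambda. \tag{13}$$

**A random prior.** For even $a\le K$, put $x_a=\frac12\min\{p_a,1/N\}$, and let $X=\sum_ax_a$. Since $N(1-p_1)\ge1$, we have $\sum_{a\ge2}\min\{p_a,1/N\}\ge1/N$, so this sum is at least $\eta/2$. The even indices carry at least half of it. Hence $\eta/8\le X\le1/2$.

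Suppose we are given a task $\theta$ with unique optimal arm 1 and all gaps at most $g$, together with lifts $\theta^j$ by a common $\varepsilon$ for $j\ge2$. Suppose also that $m\le1/2$ and $\kappa\in(0,1]$ satisfy

$$m\,\sigma_b(\theta)\le\tfrac18\big(p_b\mathbf 1\{b\text{ odd}\}+p_K\big)\quad(b\ge2),\qquad\sigma_j(\theta^j)\le\kappa\quad(j\ge2). \tag{14}$$

Put $\rho=\min\{m,X/\kappa\}$. We claim that

$$\mathrm{Reg}^\star(p)\ge\tfrac1{32}\min\{(K-1)m/g,\ \rho T\varepsilon\}. \tag{15}$$

For each even $a$, draw $J_a$ independently and uniformly from $\{2,\dots,K\}$. Let $\mu_J$ put mass $m$ on $\theta$, mass $\rho x_a/X$ on $\theta^{J_a}$ for each even $a$, and the remaining mass on the task $(1,0,\dots,0)$.

*The prior lies in $\mathcal P(p)$.* By (5), (14) and $e^{-\beta}\le p_K/8$, its expert policy satisfies

$$p'_b\le\tfrac14p_b\mathbf 1\{b\text{ odd}\}+\sum_ax_a\mathbf 1\{J_a=b\}+\tfrac38p_K\qquad(b\ge2).$$

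Fix $k\ge2$. Delete the odd arms below $k$ and the arms $J_a$ for even $a<k$. If necessary, delete further arms until exactly $k-1$ are gone. The remaining mass is at most $Q_k/2+(K-k+1)p_K/2\le Q_k$. So $Q_k(p')\le Q_k$.

*Most of the lifted mass is not located by the data.* Generate each demonstration by first selecting a component of $\mu_J$; the selection probabilities do not depend on $J$. If the component of an even index $a$ is selected, *mark* the demonstration with probability $\kappa$. Draw an unmarked demonstration from $\sigma(\theta)$, and a marked one from

$$(1-t_{J_a}/\kappa)\,\sigma(\theta)+(t_{J_a}/\kappa)\,\delta_{J_a}.$$

By (5), this gives the correct law.

Component $a$ receives a mark with probability at most $N\kappa\rho x_a/X\le Nx_a\le1/2$. Let $U\in[0,1]$ be the sum of $x_a/X$ over the components with no mark. Then $\mathbb EU\ge1/2$.

Condition on the selections, the marks and the demonstrations. The locations $J_a$ of components with no mark remain uniform. The conditional law of the learner's task therefore has mass at least $m$ on $\theta$ and at least $\rho U/(K-1)$ on each $\theta^j$. By Lemma 7, the conditional regret is at least

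$$\frac U{16}\min\{(K-1)m/g,\ \rho T\varepsilon\}.$$

Taking expectations bounds the regret averaged over $J$, which proves (15).

**First bound in (13).** Take $\varepsilon=\frac14\min\{1,\sqrt{K/(T\eta)}\}$ and $g=\varepsilon+\lambda/\beta\le3/4$. Give arm 1 the mean $3/4$ and every other arm the gap $g$. Then $\sigma_b(\theta)\le p_K/8$ for $b\ge2$. So (14) holds with $m=1/2$ and $\kappa=1$, and $\rho=X$. By (15),

$$\mathrm{Reg}^\star(p)\gtrsim\min\{K/\varepsilon,\ K\beta/\lambda,\ T\eta\varepsilon\}\gtrsim K\varphi(T\eta/K)/\lambda.$$

**Second bound in (13).** Take $\theta=\theta[h]$ and $\varepsilon=\gamma/4$, where $h_b=\min\{p_b,p_s\}$ for odd $b$ and $h_b=p_K$ for even $b$. The odd indices carry at least half of a nonincreasing sequence, so $|h|\ge\frac12\max\{Q_s,sp_s\}$.

By (12), condition (14) holds with $m=Q_s/32$ and $\kappa=\min\{1,4/s\}$. Here $\gamma=1/\beta$, so we may take $g=2\lambda\gamma$. Also $\rho\ge\min\{Q_s,s\eta\}/32$. Now (15) gives $\mathrm{Reg}^\star(p)\gtrsim M_s/\lambda$. ∎
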